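# Five Light Masses Remove the Forbidden Region of the Inverse-Square Brachistochrone Problem, and Four Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a particle released from rest in the field of one point mass, a third of the accessible disk is reached by no strong solution of the brachistochrone problem. We ask how many light point masses must be added to remove this forbidden region, and we prove that the answer is five. With at most three, a fixed open set stays forbidden. With four, the forbidden region can have arbitrarily small area, but it always has interior points. With five suitably placed masses, however light, every point is reached by a strong solution. Even then, strong solutions are not time optimal in the original forbidden sector.

## 1. Introduction

Johann Bernoulli found the curve of quickest descent by treating it as a ray of light. In a uniform field the rays leaving the point of release are cycloids, and they reach every point that conservation of energy allows. Solving the Euler-Lagrange equation therefore settles the whole problem.

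In an inverse-square field the rays cast a shadow. Place a unit mass at the origin $O$ and release the particle from $A=(1,0)$. The whole unit disk is accessible, but Parnovsky [9] and Tee [11] showed that no smooth, or *strong*, solution enters the sector
$$S=\{0<r<1,\ 2\pi/3<\theta<4\pi/3\}.$$
Gemmer, Nolan and Umble [4] extended this to other power laws. Grimm and Gemmer [6] filled $S$ with *weak* solutions, which have a corner at $O$. They proposed the study of several masses, and asked whether forbidden regions govern the choice between weak and strong solutions.

We consider a question that appears not to have been raised: can additional masses remove the forbidden region altogether, and how many are needed? Each new mass scatters rays into existing shadows, but it also casts a shadow of its own. Suppose that $k$ sufficiently light masses are added at fixed points of the disk. We prove the following.

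- If $k\le3$, an open set independent of the sizes of the added masses stays forbidden (Proposition 8).
- If $k=4$, the forbidden region always has interior points, although its area can tend to zero with the added masses (Proposition 8 and Remark 2).
- If $k=5$, the forbidden region is empty for a nonempty open set of positions (Proposition 10).

We also show that a system of at most three masses of any size has a forbidden region (Proposition 4). Finally, strong solutions remain non-optimal in $S$ even when nothing is forbidden (Proposition 11). The selection of weak solutions therefore does not require a forbidden region.

The mechanism is that a mass, however light, deflects rays through every angle up to $\pi/3$ and no further. Following chains of collision arcs between small masses is an idea from celestial mechanics; see Bolotin and MacKay [2] and Bolotin [1]. Newtonian orbits obey no such bound on the deflection, and we must also reach points arbitrarily close to the masses, so we give an independent argument. Ghimenti [5] treated singular brachistochrone problems as geodesic problems with cone points, allowing paths through the vertices. Our question is also related to illumination problems for mirrored rooms and translation surfaces [7, 12].

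Section 2 collects the estimates on rays. Section 3 proves that four added masses are too few, and Section 4 constructs the example with five. Section 5 records what remains open.

## 2. Mathematical framework and ray equations

### 2.1. Framework

Place masses $m_p>0$ at the points of a finite set $P\subset\mathbb R^2\setminus\{A\}$. With the normalization of [6], the squared speed and the time of flight are
$$W(x)=\sum_{p\in P}m_p\left(\frac1{|x-p|}-\frac1{|A-p|}\right),\qquad T[\alpha]=\int_\alpha\frac{ds}{\sqrt W}.\tag{1}$$
Let $\Omega=\{x\notin P:W(x)>0\}$. A *ray* is a solution in $\Omega$ of the Euler-Lagrange equation
$$\varphi'=-\tfrac12\,\partial_\nu\log W.\tag{2}$$
Here $\varphi$ is the direction of motion, $\nu$ is the left unit normal, and primes refer to Euclidean arc length. A *strong solution* from $A$ to $B$ is a ray that ends at $B$ and tends to $A$ at its other end. It need not minimize $T$. The *forbidden region* $F$ is the set of points of $\Omega$ reached by no strong solution.

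In our main setting $A=(1,0)$, there is a unit mass at $O$, and $k$ further masses, called *grains*, lie at distinct points of $\{0<r<1\}$. Their positions form a *placement*. A statement holds *for light grains* if it holds whenever all grain masses are positive and sufficiently small. They need not be equal. The word *unperturbed* refers to $W=1/r-1$.

Rays bend away from the masses, which confines them.

**Proposition 1.** *An arc of a ray lies in the convex hull of $P$ and its two endpoints.*

*Proof.* Otherwise some linear function $x\cdot\xi$ has an interior maximum on the arc that exceeds its values on $P$. At that point $\xi$ is normal to the ray and $\xi\cdot\nabla W<0$. Eq. (2) gives $(x\cdot\xi)''>0$, a contradiction. ∎

### 2.2. Rays near a mass

Use polar coordinates $(\rho,\theta)$ about a mass $m$ at $p$, and let $D_\delta(p)=\{\rho\le\delta\}$. Put $\psi=\varphi-\theta$, and let $\chi=\arccos(\cos\psi)\in[0,\pi]$ be the unsigned angle between the ray and the outward radius. Writing $W=m/\rho+V$, we obtain
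$$\rho'=\cos\psi,\qquad \rho\theta'=\sin\psi,\qquad \varphi'=-\frac\kappa2\,\theta'+O(1),\qquad \kappa=\frac m{m+\rho V}.\tag{3}$$
Near a grain, $V$ is smooth and lies between two positive constants, so $0<\kappa<1$. Near $O$, or near any mass of a fixed system, $\kappa=1+O(\rho)$. In that case we absorb the difference into the error term and set $\kappa=1$. All constants are uniform for light grains.

**Proposition 2.** *For small $\delta$, every arc of a ray in $D_\delta(p)$ has the following properties.*

*(a) $(\rho^2)''\ge1$, and the arc has length at most $4\delta$.*

*(b) $\int(1+\kappa/2)\,|d\theta|=\chi_{\rm start}-\chi_{\rm end}+O(\delta)$.*

*(c) Apart from a variation $O(\delta)$, the angle $\theta$ is monotone. Moreover $\Delta\varphi=-\frac12\int\kappa\,d\theta+O(\delta)$ and $|\Delta\varphi|\le\pi/3+O(\delta)$.*

*(d) If $\rho$ changes by a factor $\Lambda>1$, then $\sin\chi\le4/\log\Lambda$ somewhere on the arc.*

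*Proof.* Eq. (3) gives $(\rho^2)''=2+\kappa\sin^2\psi+O(\rho)$. Since $|(\rho^2)'|\le2\delta$, this proves (a). Almost everywhere $\chi'=-(1+\kappa/2)|\theta'|+O(1)$, which gives (b).

By (b), the variation of $\theta$ is $O(\delta)$ before the last point with $\chi=\pi$, and also after the first point with $\chi=0$. On the remaining interval $\theta'\ne0$. The rest of (c) follows from Eq. (3) and $\kappa/2\le\frac13(1+\kappa/2)$.

Finally, $\int\rho^{-1}\sin\chi\,ds\le4$ by (b), while $\int\rho^{-1}ds\ge\log\Lambda$. This proves (d). ∎

### 2.3. Rays near the rim

For light grains the *rim* $\{W=0\}$ is a smooth closed curve through $A$, close to the unit circle. Eq. (2) is singular there, but a square-root substitution removes the singularity, as it does in the classical problem [10].

Near the rim let $z=\sqrt W$, and let $y(x)$ be the polar angle of the point where the gradient line of $W$ through $x$ meets the rim. Then
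$$\frac{|dx|^2}W=\frac{4\,dz^2}{|\nabla W|^2}+\frac{h^2dy^2}{z^2},$$
where $h$ and $|\nabla W|$ are positive smooth functions of $y$, $z^2$ and the grain masses. Rays are the trajectories of energy $1/2$ of the smooth Hamiltonian
$$H=\tfrac18|\nabla W|^2p_z^2+\tfrac12h^{-2}z^2p_y^2.$$
These cross $z=0$ transversally, and those leaving a given rim point are labelled by $p_y$. Hence rays that avoid the masses, and the points where they land on the rim, depend continuously on the initial data and the grain masses. This includes the unperturbed limit and initial data on the rim.

### 2.4. The unperturbed disk

In polar coordinates about $O$, put $\Theta=\pi+\frac32\theta$, an angle defined modulo $3\pi$. Along an unperturbed ray $r^{3/2}(1-r)^{-1/2}\sin\psi$ is constant, and
$$d\psi=-\left(1+\frac r{3(1-r)}\right)d\Theta.\tag{4}$$
A nonradial ray thus runs from rim to rim, meets the rim orthogonally, and has $|\Delta\psi|=\pi$. Therefore $|\Delta\Theta|<\pi$. By dominated convergence in the variable $\psi$, $|\Delta\Theta|\to\pi$ as the distance of the ray from $O$ tends to zero. This recovers the result of [9, 11].

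Let $\mathcal V(x,y)$ be the infimum of the unperturbed functional $T$ over curves from $x$ to $y$. We show that this distance is CAT(0). Consequently geodesics are unique, local geodesics are geodesics, and the angles of a triangle are at most those of the Euclidean triangle with the same side lengths [3, Chapter II.1].

**Proposition 3.** *The closed unit disk with distance $\mathcal V$ is CAT(0). If two points subtend a Euclidean angle of at least $2\pi/3$ at $O$, their geodesic consists of two radial segments. Otherwise it is a ray.*

*Proof.* On $\{r\le r_0\}$, with $r_0<1$, replace $r$ by $(r^2+\eta)^{1/2}$ in the conformal factor $r/(1-r)$. For small $\eta>0$ the new factor is smooth and radially increasing, and its logarithm is subharmonic. The resulting disk has nonpositive curvature and convex boundary, so it is CAT(0). This property passes to the limit $\eta\to0$ and to completions [3, Chapters II.3 and II.4].

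Radial retraction onto $\{r\le r_0\}$ shortens curves, so these disks are isometrically nested. The completion of their union is the closed disk, since near the rim $c_0|x-y|\le\mathcal V(x,y)\le C|x-y|^{1/2}$.

The function $\mathcal V(O,\cdot)^2$ is strictly convex along geodesics, so they meet the rim only at their ends. The tangent cone at $O$ has total angle $3\pi$. Hence two radial segments form a geodesic exactly when their Euclidean angle is at least $2\pi/3$. ∎

## 3. Persistence of the Forbidden Region

### 3.1. Masses of arbitrary size

If all rays approach a mass from within a narrow sector, they cannot get behind it. We will need the borderline opening, where the proof uses the fact that the other masses push rays across an edge of the sector.

**Proposition 4.** *Let the masses be arbitrary. Suppose that $A$ and $P$ lie in a closed sector of opening $2\pi/3$ with vertex $p\in P$. Then every neighborhood of $p$ contains a nonempty open subset of $F$. Such a $p$ exists whenever $|P|\le3$.*

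*Proof.* The case $P=\{p\}$ is classical. Otherwise write the sector as $K=\{|\theta|\le\pi/3\}$. After a reflection, some mass lies off the edge $\theta=\pi/3$.

A mass $m_j$ at the point $p_j$ with polar coordinates $(\rho_j,\theta_j)$ contributes $-m_j\rho\rho_j\sin(\theta-\theta_j)/|x-p_j|^3$ to $\partial_\theta W$. Hence $\partial_\theta W\le-c_0\rho$ on a region $\{\rho\le\delta_0,\ |\theta-\pi/3|\le\eta_0\}$.

Along a ray issuing from $p$, Proposition 2 shows that $\rho$ increases and that $\theta$ has an initial limit $\theta_0$. Suppose that the ray starts inside the region above. The angular momentum $J=\rho W^{-1/2}\sin\psi$ starts at zero, and while the ray is in the region it satisfies
$$J'=\partial_\theta W^{-1/2}\ge c_1\rho^{5/2}.$$
It follows that $J\ge c_2\rho^{7/2}$ and $\theta'\ge c_3\rho$. So there is $\eta>0$ such that every ray from $p$ that stays in $K$ until $\rho=\delta_0$ has
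$$-\pi/3\le\theta_0\le\pi/3-\eta.\tag{5}$$

If the conclusion fails, strong solutions $\gamma_n$ reach points $B_n\to p$ with $\theta(B_n)\to\pi-\eta/2$. Along a subsequence, their tangent vectors at the last entry into $D_{\delta_0}(p)$ converge. The limiting ray runs into $p$, and it lies in $K$ by Proposition 1. It therefore satisfies Eq. (5).

By Proposition 2(b), $\theta$ varies by at most $2\pi/3+O(\delta)$ during the last stay of $\gamma_n$ in $D_\delta(p)$. Let $n\to\infty$ and then $\delta\to0$. The directions $\theta_0$ and $\pi-\eta/2$ then make an angle of at most $2\pi/3$, contradicting Eq. (5).

If $|P|\le3$, the convex hull of $P\cup\{A\}$ is a segment, a triangle or a quadrilateral. In each case some vertex other than $A$ has angle at most $2\pi/3$. ∎

### 3.2. Chains

We return to the disk with light grains and describe the limits of strong solutions.

A *chain* is a curve made of finitely many unperturbed geodesic segments, its *edges*. They are joined at grains, its *corners*, where the curve turns left or right through an angle in $(0,\pi/3]$. A chain is *grazing* if at each passage through $O$ its two radial segments make an angle of exactly $2\pi/3$. It is *closed* if it ends where it starts. No condition is imposed at this base point, and it is not counted as a corner.

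The next statement is a form of Fenchel's theorem in nonpositive curvature.

**Proposition 5.** *A closed chain has at least four corners. If $k\le4$, no chain visits the same grain twice.*

*Proof.* Let $x_0$ be the base point and $x_1,\dots,x_j$ the corners. The angle between the edges at each corner lies in $[2\pi/3,\pi)$. Uniqueness of geodesics excludes $j\le1$, and the angle sum of a triangle excludes $j=2$.

If $j=3$, the angles at the corners total at least $2\pi$. All angles of the triangles $x_0x_1x_2$ and $x_0x_2x_3$ must then equal their comparison angles, and those at $x_0$ must vanish. The first comparison triangle is degenerate, so the angle at $x_1$ is $0$ or $\pi$. This is impossible.

If some grain is repeated, take a shortest subchain that starts and ends at one grain. Its base point and its corners give at least five distinct grains. ∎

**Proposition 6.** *Let the grain masses tend to zero along a sequence, and let $\gamma_n$ be strong solutions from $A$ to $B_n\to B$, where $|B|<1$. Suppose that $k\le4$ or that the times $T[\gamma_n]$ are bounded. Then a subsequence converges uniformly to a grazing chain from $A$ to $B$. The unperturbed time of this chain is at most the lower limit of $T[\gamma_n]$ along the subsequence.*

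*Proof.* Choose $r_0<1$ so that $B$ and the grains lie in $\{r<r_0\}$. By Proposition 1, $\gamma_n$ remains in $\{r\le r_0\}$ after its first entry. Parametrize this part by arc length on $[0,\ell_n]$. Pass to a subsequence for which the entry vectors converge, $\ell_n\to\ell\le\infty$, and $\gamma_n\to\gamma$ locally uniformly.

Away from the masses the tangents converge too, and $\gamma$ is an unperturbed ray. By Section 2.3, its backward continuation lands at $A$ and is the limit of the initial parts of the $\gamma_n$.

Proposition 2(a) shows that $\gamma$ meets the masses at isolated instants. At a grain it turns through at most $\pi/3$, by (c) with $\delta\to0$. It enters and leaves $O$ radially, so (b) and (c) give an angle of exactly $2\pi/3$ there.

Between consecutive visits to grains, $\gamma$ is therefore a geodesic. These geodesics have bounded Euclidean length, and their times are bounded below. Under the first hypothesis Proposition 5 allows only finitely many of them, and under the second Fatou's lemma does so. Thus $\ell<\infty$ and $\gamma$ ends at $B$. The last assertion is again Fatou's lemma. ∎

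### 3.3. At most four grains

To lose its shadow, a mass must receive rays from two well separated directions.

**Proposition 7.** *Let $k\le4$ and $p\in P$. Suppose that no two grazing chains from $A$ arrive at $p$ in directions making an angle of at least $2\pi/3$. Then $F$ has interior points for light grains. If $p=O$, a fixed nonempty open set is forbidden for light grains.*

*Proof.* There are finitely many arrival directions, and their pairwise angles are less than $2\pi/3$. They therefore lie in an arc of length less than $2\pi/3$. Choose a unit vector $\omega$ making an angle less than $\pi/3$ with each of them.

If the conclusion fails, there are grain masses tending to zero and strong solutions $\gamma_n$ to points $B_n\to p$ with $(B_n-p)/|B_n-p|\to\omega$. If $p$ is a grain, of mass $\mu_n$, we may also require $|B_n-p|\le\mu_n^2$. By Proposition 6 we may assume that $\gamma_n$ converges to a grazing chain. Let $v$ be its arrival direction.

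We claim that $\theta$ varies by at most $2\pi/3+O(\delta)+o(1)$ during the last stay of $\gamma_n$ in $D_\delta(p)$. For $p=O$ this is Proposition 2(b).

For a grain, (d) supplies a point on the inward leg with $\mu_n^2\le\rho\le\mu_n^{3/2}$ and $\chi=\pi-o(1)$. By (b), the variation before that point is $O(\delta)+o(1)$. After it, $\rho\le\mu_n^{3/2}$ by (a), so $\kappa=1-o(1)$. Another application of (b) proves the claim.

Letting $n\to\infty$ and $\delta\to0$ gives $\angle(-v,\omega)\le2\pi/3$. This contradicts $\angle(v,\omega)<\pi/3$. ∎

Two chains arriving from well separated directions join to form a closed chain, which uses four grains. We show that these four then lie too far to one side of $O$ to remove its shadow.

**Proposition 8.** *For every placement with $k\le3$, a fixed nonempty open set is forbidden for light grains. For every placement with $k=4$, the set $F$ has interior points for light grains.*

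*Proof.* Let $k\le3$, and suppose that two chains from $A$ arrive at $O$ at an angle of at least $2\pi/3$. The first followed by the reverse of the second is locally geodesic at $O$, so it is a closed chain. By Proposition 5 it needs four distinct grains, which is impossible. Hence Proposition 7 applies with $p=O$.

Now let $k=4$, and fix a grain. Either Proposition 7 applies to it, or two grazing chains from $A$ arrive there at an angle of at least $2\pi/3$. In the second case they join to form a closed grazing chain based at $A$. By Proposition 5 it has exactly four corners, one at each grain.

Follow $\psi$ and $\Theta$, measured about $O$, as real variables along this chain. At a corner $\psi$ jumps by the signed turning angle. At a passage through $O$, let $\Theta$ run through $\pm\pi$ with $d\psi=-d\Theta$. By Eq. (4), away from the corners $d\Theta$ has the sign of $\sin\psi$, while $d\psi$ has the opposite sign and $|d\psi|\ge|d\Theta|$. The chain starts with $\psi=\pi$ and ends with $\psi=2\pi j$ for some integer $j$.

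Let $M_+$ and $M_-$ be the total increase and decrease of $\Theta$. Let $L$ and $R$ be the total left and right turning at the corners, so that $L+R\le4\pi/3$. Computing the increments of
$$\int_0^\psi\mathbf 1_{\{\sin t>0\}}\,dt\qquad\text{and}\qquad\int_0^\psi\mathbf 1_{\{\sin t<0\}}\,dt$$
along the chain gives
$$M_+\le L+\pi(1-j),\qquad M_-\le R+\pi j.\tag{6}$$
Thus $M_++M_-\le7\pi/3$. Since $M_+-M_-\in3\pi\mathbb Z$, we have $M_+=M_-=:M$.

Reflection in the line $OA$ replaces $j$ by $1-j$, so we may assume $j\le0$. If $M>\pi$, the second inequality in Eq. (6) forces $j=0$ and $R>\pi$. All four corners are then right turns. So $L=0$, and the first inequality gives $M\le\pi$, a contradiction.

The range of $\Theta$ on the chain therefore has length at most $\pi$. Hence $A$ and all four grains lie in a closed sector of opening $2\pi/3$ with vertex $O$, and Proposition 4 applies. ∎

## 4. Removal of the Forbidden Region

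### 4.1. From chains to strong solutions

Call a chain *strict* if all its turning angles are less than $\pi/3$ and no edge has a mass in its interior. We now construct strong solutions from strict chains. We shoot a family of rays backward from the target, and at each corner we use the intermediate value theorem to keep a subfamily that turns correctly.

**Proposition 9.** *Let the grain masses be positive and tend to zero along a sequence, and let $B_n\to B$ be points of the corresponding domains $\Omega$. Suppose that a strict chain runs from $B$ to $A$. If $B$ is a mass, suppose also that $(B_n-B)/|B_n-B|\to\omega$ and that the chain leaves $B$ at an angle less than $2\pi/3$ from $\omega$. Then $B_n$ is reached by a strong solution for all large $n$.*

*Proof.* Consider an edge starting at $x$. Embed it as $\sigma_0$ in the family $\sigma_t$ of unperturbed rays from $x$. Here $t$ measures the initial direction, or $p_y$ if $x$ is on the rim. By uniqueness of geodesics, distinct $\sigma_t$ do not meet again, even on the rim. Let $\zeta(t)$ be the unit tangent vector of $\sigma_t$ where it crosses a short transversal to the edge.

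Say that the edge *carries a fan* if, for each small $\tau>0$ and all large $n$, there is a continuous path $\zeta_n(u)$, $0\le u\le1$, of unit vectors based on the transversal such that:

- each $\zeta_n(u)$ is the terminal tangent of a ray from $B_n$;
- $\zeta_n(0)\to\zeta(-\tau)$ and $\zeta_n(1)\to\zeta(\tau)$;
- every limit point of a sequence $\zeta_n(u_n)$ lies in $\zeta([-\tau,\tau])$.

By continuous dependence, the choice of transversal does not matter.

If $x$ is a mass, we use the transversal $\partial D_\delta(x)$. For small $\delta$ the unperturbed rays from $x$ are parametrized by their exit directions $\varphi$ on this circle. It then suffices to find continuous families of rays from $B_n$ with two properties: their distances from $x$ tend uniformly to zero, and their exit directions cover a fixed neighborhood of the exit direction of the edge. Indeed, all limits of their exit vectors lie on unperturbed rays from $x$, and we can restrict to a subinterval on which $\varphi$ runs exactly between the two required values.

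*The first edge.* If $B$ is not a mass, continuous dependence gives a fan. For $B$ on the rim we use Section 2.3.

Suppose that $B$ is a mass, and let $\beta<2\pi/3$ be the angle in the statement. Choose $\psi_0\in(3\beta/2,\pi)$ and then $\delta$ small. Consider the rays leaving $B_n$ with $|\psi|\le\psi_0$.

By Proposition 2(b), $\chi$ stays bounded away from $\pi$ on these rays. By (d), none of them runs into $B$. They leave $D_\delta(B)$ transversally, with $\chi=O(\delta)$ for large $n$ because $B_n\to B$. By (b) and (c), the two extreme rays rotate about $B$ through at least $\frac23\psi_0-O(\delta)$, in opposite senses. Since $\frac23\psi_0>\beta$, the exit directions cover the required neighborhood.

*Passing a corner.* Suppose that an edge carrying a fan ends at a grain $q$, where the chain turns through $\beta\in(0,\pi/3)$. By symmetry, assume that it turns left. Choose $\delta$ small, and then $\tau$ so small that the fan enters $D_\delta(q)$ with $\chi=\pi-O(\delta)$ and with directions within $O(\delta)$ of the arrival direction of the edge.

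The parameters $u$ whose rays miss $q$ form an open set. These rays leave the disk with $\chi\le\pi/2$, so (b) and (c) give $|\Delta\theta|\ge\pi/3-O(\delta)$. The sign of $\Delta\theta$ is therefore locally constant.

The rays $\sigma_{\pm\tau}$ pass on opposite sides of $q$, so for large $n$ the signs at $u=0$ and $u=1$ differ. Reversing $u$ if necessary, assume $\Delta\theta<0$ at $u=0$. There is a first parameter $u^*$ whose ray hits $q$. On $[0,u^*)$ the deflection is continuous, and
$$\Delta\varphi=\tfrac12\int\kappa\,|d\theta|+O(\delta).$$

Rays that keep a fixed distance from $q$ have $\kappa\to0$, and hence $\Delta\varphi=O(\delta)$ for large $n$. This applies at $u=0$.

Now fix $n$ and let $u\uparrow u^*$. The distance of closest approach tends to zero. By (d), the ray eventually contains a subarc on which $\kappa\ge1-\delta$, starting with $\chi\ge\pi-\delta$ and ending with $\chi\le\delta$. Then (b) gives $\Delta\varphi\ge\pi/3-O(\delta)$.

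The deflections thus cover $[C\delta,\pi/3-C\delta]$, and the distances from $q$ of the rays with $\Delta\varphi\ge\beta/2$ tend uniformly to zero. So the next edge carries a fan.

*The last edge.* By induction the edge ending at $A$ carries a fan. The landing point of $\sigma_t$ is continuous and injective in $t$, so $\sigma_{\pm\tau}$ land on opposite sides of $A$. By Section 2.3 and the intermediate value theorem, for large $n$ some ray of the fan lands exactly at $A$. Its reverse is the required strong solution. ∎

### 4.2. A placement of five grains

We put the grains close to $O$, where unperturbed rays are nearly straight in the local conformal coordinate
$$Z=\lambda^{-1}r^{3/2}e^{i\Theta}.$$
Here $\lambda>0$ is small, and $Z(A)=-1/\lambda$. Place the grains at the points with $0^\circ<\Theta<360^\circ$ and the following coordinates. Angles are rounded to a tenth of a degree.

| grain | $a$ | $b$ | $c$ | $d$ | $e$ |
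|---|---|---|---|---|---|
| $Z$ | $(-20,-20)$ | $(3,2)$ | $(7,8)$ | $(7,23)$ | $(-170,200)$ |
| $\Theta$ | $225^\circ$ | $33.7^\circ$ | $48.8^\circ$ | $73.1^\circ$ | $130.4^\circ$ |

The grains $a$ and $b$ send rays to $O$ from well separated directions. Each of them also forms a closed chain with $c$, $d$ and $e$, and these chains remove the shadows next to the grains.

**Proposition 10.** *Fix a sufficiently small $\lambda$. For the placement above, and for every sufficiently close placement, $F$ is empty for light grains.*

*Proof.* In the coordinate $Z$ a ray has direction $\Theta+\psi$. By Eq. (4), this is monotone along an unperturbed ray. Its total change is $\pi-|\Delta\Theta|$ on a complete nonradial ray and zero on a radial one. By Section 2.4, any unperturbed ray through a grain therefore has constant direction up to an error $o(1)$, uniformly as $\lambda\to0$. We may thus compute directions from straight chords.

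By Proposition 3, points whose values of $\Theta$ differ by less than $180^\circ$ are joined by a ray. This covers every pair among $A,a,b,c,d,e$ except $a,b$. In the coordinate $Z$, no three of the six masses are collinear and no two have the same height. For small $\lambda$, the following are therefore strict chains.

| chain | directions of successive edges, in degrees |
|---|---|
| $A\,q$, for any grain $q$ | $0$ |
| $A\,e\,a$ | $0,\ -55.7$ |
| $A\,e\,b$ | $0,\ -48.9$ |
| $A\,e\,c$ | $0,\ -47.3$ |
| $A\,a\,d$ | $0,\ 57.9$ |
| $A\,e\,d\,c\,a\,A$ | $0,\ -45,\ -90,\ -134.0,\ -180$ |
| $A\,e\,d\,c\,b\,A$ | $0,\ -45,\ -90,\ -123.7,\ -180$ |
| $A\,a\,O$ | $0,\ 45$ |
| $A\,e\,d\,b\,O$ | $0,\ -45,\ -100.8,\ -146.3$ |

*Step 1: each mass is joined to $A$ by two strict chains that leave it at an angle greater than $2\pi/3$.* For the grains, use the two closed chains. For $O$, use the last two rows, whose Euclidean angle at $O$ is $\frac23(\Theta(a)-\Theta(b))\approx127.5^\circ$.

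*Step 2: every other point $B$ of the closed disk is joined to $A$ by a strict chain.* For $B=A$, use a closed chain.

The initial parts of the listed chains and of the reversed closed chains give the arrival directions below. Each direction in the last column differs from one of them by an angle strictly between $0^\circ$ and $60^\circ$, with a uniform margin.

| grain | arrival directions | available departure directions |
|---|---|---|
| $a$ | $-55.7,\ 0$ | $[-1,46]$ |
| $b$ | $-100.8,\ -48.9,\ 0$ | $[-148,1]$ |
| $c$ | $-47.3,\ 0$ | $[-1,1]$ |
| $d$ | $0,\ 57.9,\ 90$ | $[-1,136]$ |

Since $\Theta$ is defined modulo $540^\circ$, three cases cover all remaining $B$.

1. Let $\Theta(b)-180^\circ<\Theta(B)\le0^\circ$. The ray from $b$ to $B$ contains no other mass, since $\Theta$ is monotone along it. Its chord is the sum of $Z(B)$ and $-Z(b)$, so it has direction between $-146.3^\circ$ and $0^\circ$. This is available at $b$.

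2. Let $360^\circ\le\Theta(B)<\Theta(a)+180^\circ$. In the same way, the ray from $a$ to $B$ contains no other mass, and its chord has direction between $0^\circ$ and $45^\circ$. This is available at $a$.

3. Let $0^\circ<\Theta(B)<360^\circ$. The ray from $A$ to $B$ is itself a strict chain unless it contains a grain $q$. In that case it contains only one grain, and its part from $q$ to $B$ has direction $o(1)$. This is available if $q\ne e$.

   If $q=e$, use the ray from $d$ to $B$. Its chord is the sum of the chords from $d$ to $e$ and from $e$ to $B$, so its direction lies between $o(1)$ and $135^\circ$. This is available at $d$. The ray misses $O,a,b,c$, which are seen from $d$ in directions between $-123^\circ$ and $-90^\circ$. It also misses $e$, since otherwise the segment from $e$ to $B$ would have direction $135^\circ+o(1)$.

All these estimates have uniform margins, so both steps remain valid for nearby placements.

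*Step 3: conclusion.* Fix such a placement. If the proposition fails, there are grain masses tending to zero and forbidden points $B_n$, which we may assume converge to a point $B$ of the closed disk.

If $B$ is not a mass, Step 2 contradicts Proposition 9. If $B$ is a mass, we may assume $(B_n-B)/|B_n-B|\to\omega$. The directions at an angle of at least $2\pi/3$ from $\omega$ form an arc of length $2\pi/3$. One of the two chains in Step 1 leaves $B$ outside this arc, and Proposition 9 again gives a contradiction. ∎

**Remark 1.** By Propositions 8 and 10, the least $k$ for which some placement has empty forbidden region for light grains is exactly five.

**Remark 2.** Delete the grain $c$. Cases 1 and 2 above do not use it. By Proposition 9, forbidden points can then accumulate only at $O$ or on the four unperturbed rays from $A$ through the remaining grains. This is a compact set of area zero. Hence for this placement of four grains the area of $F$ tends to zero with the masses.

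### 4.3. Selection of weak solutions

The new strong solutions reach $S$ by detours, and the cost of a detour does not vanish with the grain masses.

**Proposition 11.** *Fix any placement and a point $B\in S$ that is not a grain. There is $c_0>0$ such that, for light grains, every strong solution from $A$ to $B$ takes at least $c_0$ longer than the broken radial path $AOB$.*

*Proof.* Eq. (1) gives $W\ge1/r-1-o(1)|x-A|$ as the grain masses tend to zero. On the path $AOB$ this implies $W\ge(1-o(1))(1/r-1)$. Its time is therefore at most $\mathcal V(A,B)+o(1)$.

If the claim fails, Proposition 6 produces a grazing chain from $A$ to $B$ with time at most $\mathcal V(A,B)$. By Proposition 3 this chain is $AOB$. But its angle at $O$ exceeds $2\pi/3$, so it is not grazing. ∎

## 5. Discussion and Conclusion

For one mass, the sector $S$ has two properties: no strong solution reaches it, and no strong solution is optimal in it. Our results separate them. The second survives the addition of any fixed number of light masses. The first can be destroyed by arbitrarily light masses, and exactly five are needed to leave no forbidden point anywhere.

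The count of five concerns light masses at fixed positions. If all masses are unrestricted, Propositions 4 and 10 show that the smallest planar system without a forbidden region has four, five or six masses in total. We have not determined which. The corresponding questions in three dimensions, and for the other power laws of [4], also remain open.
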